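\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Est}{\mathrm{Est}}

\title{Estimating $\alpha$-Rank from Linearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-rank of a population of $n$ agents is computed from a table of $n^2$ payoffs, each of which is expensive to measure. Existing guarantees either measure the whole table or assume that it has low rank. We show that neither is necessary. For every game, however intransitive, a number of samples linear in $n$ suffices to estimate the single population $\alpha$-rank to any fixed total variation error $\eps$. We also determine the sample complexity up to absolute constants. In the infinite-$\alpha$ regime with $\eps\ge n^{-1/2}$, it is $\Theta(n/\eps^2)$ for exact payoffs and $\Theta(n/(\Delta^2\eps^2))$ for noisy payoffs with gap $\Delta$. For finite $\alpha\ge1$ and population size $m$, it is $\Theta(\alpha^2m^2n/\eps^2)$ for noisy payoffs, with no gap assumption. In contrast, order $n^2$ samples are needed if sampling is not adaptive, or if there are two populations.
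\end{abstract}

\section{Introduction}

Trained agents are often evaluated by playing them against one another. The results can be intransitive, so a single skill rating does not describe them. The $\alpha$-rank \citep{omidshafiei} handles this by scoring the agents with the stationary distribution of an evolutionary Markov chain. The main cost of using it is the matches, since $n$ agents give order $n^2$ pairings and each pairing has a noisy outcome.

\citet{rashid} set the goal of estimating the $\alpha$-rank from the smallest possible number of samples. They observed that some payoffs, such as those between two weak agents, have little or no effect on the answer. Their information gain criterion concentrates on the others in experiments. This leaves a basic question open. \emph{In an arbitrary game, how many payoffs matter, and can they be found without measuring the rest?}

There are reasons to expect a negative answer. Finding the exact set of top-ranked agents takes $\Omega(n^2)$ queries \citep{maiti}. Reversing a single comparison can move all of the mass of the $\alpha$-rank. The chain can need order $n$ steps to mix, and a distribution on $n$ points can need order $n$ independent draws to learn, so the obvious analysis of simulation also gives $n^2$.

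In this paper, we show that the answer is nevertheless linear in $n$. The only structure we use is that, of any two agents, at least one can invade the other.

\textbf{Contributions:} First, we prove that one trajectory of $O(n/\eps^2)$ matches, in which the winner stays on, estimates the infinite-$\alpha$ rank of any game to error $\eps$. Second, we give algorithms for noisy payoffs, for both finite and infinite $\alpha$, that lose no logarithmic factors. Third, we prove matching lower bounds. Finally, we show that the linear rate requires both adaptivity and a single population.

\section{Background}

\paragraph{Single Population $\alpha$-Rank}
The agents are $[n]=\{1,\dots,n\}$, and $M(i,j)\in[0,1]$ is the expected payoff of $i$ against $j$. The advantage of a challenger $j$ over an incumbent $i$ is $x_{ij}=M(j,i)-M(i,j)$. The challenger takes over with probability $a_{ij}$. For finite $\alpha$ and population size $m\ge2$,
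\[
a_{ij}=\rho(\alpha x_{ij}),\qquad \rho(y)=\frac{1-e^{-y}}{1-e^{-my}}=\Big(\sum_{l=0}^{m-1}e^{-ly}\Big)^{-1}.
\]
In the infinite-$\alpha$ regime, $a_{ij}$ equals $1-\vartheta$, $1/2$ or $\vartheta$ according to whether $x_{ij}$ is positive, zero or negative. Here $\vartheta\in[0,1/4]$ is a known perturbation, which may be zero.

The $\alpha$-rank $r$ is the stationary distribution of the chain that moves from $i$ to $j\ne i$ with probability $a_{ij}/(n-1)$. In both regimes
\begin{equation}\label{eq:kappa}
a_{ij}\in[0,1],\qquad a_{ij}+a_{ji}\ge\kappa\quad(i\ne j),
\end{equation}
with $\kappa=1$ for infinite $\alpha$ and $\kappa=1/m$ for finite $\alpha$. This makes $r$ unique (Proposition~\ref{prop:walk}).

\paragraph{Queries}
An \emph{exact} query of entry $(i,j)$ returns $M(i,j)$. A \emph{noisy} query returns an independent draw from a distribution on $[0,1]$ with mean $M(i,j)$. The infinite-$\alpha$ rank is discontinuous at ties, so noisy queries require a gap in that regime. We call a game \emph{$\Delta$-separated} if $|x_{ij}|\ge\Delta$ for all $i\ne j$, and we assume that $\Delta$ is known.

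\paragraph{Sample Complexity}
We measure error by $\TV(\hat r,r)=\frac12\|\hat r-r\|_1$, which is also the cost in the Wasserstein criterion of \citet{rashid}. The \emph{sample complexity} of a class of games is the least $N$ for which some algorithm, making at most $N$ queries, achieves $\TV(\hat r,r)\le\eps$ with probability at least $3/4$ on every game in the class. Algorithms may be adaptive and randomized.

\section{Related Work}

For infinite $\alpha$ and $\vartheta=0$, the chain above is the classical winner-stays chain of a tournament \citep{daniels,laslier}. The maximizers of $r$ form the Markov set. \citet{maiti} prove that finding this set, like most exact tournament solutions, takes $\Omega(n^2)$ queries. Our results show that approximating the entire score vector is much cheaper. Rank Centrality \citep{negahban} estimates a similar stationary distribution from nearly linearly many comparisons. Its analysis assumes a Bradley--Terry model, in which the chain is reversible, and depends on the ratio of the largest score to the smallest. We need neither reversibility nor a bound on that ratio.

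Our proofs use several known tools. We compare Dirichlet forms in the manner of \citet{peskun}. The comparison chain is the independence sampler, and Lemma~\ref{lem:hardy} follows its diagonalization by \citet{liu}. We also use the counting argument of \citet{landau}, sequential tests \citep{wald}, median elimination \citep{evendar}, the two-coin Bernoulli factory \citep{goncalves}, randomized debiasing \citep{rhee} and Assouad's method \citep{tsybakov}.

\subsection{Estimating $\alpha$-Rank}

\citet{rowland} gave the first sample complexity bounds, for any number of populations, and introduced ResponseGraphUCB. For infinite $\alpha$ they resolve every comparison, which in our setting costs $O(n^2\Delta^{-2}\log n)$ samples and returns $r$ exactly. Their bound for finite $\alpha$ is at least exponential in the number of states and in $\alpha m$. \citet{rashid} prove regret bounds for two information gain policies. These bounds are derived from concentration of the whole payoff table, so they do not quantify the benefit of ignoring entries. \citet{du} use matrix completion to work with $O(nk\log n)$ entries of a payoff matrix of rank $k$, which gives no saving at full rank. To our knowledge, no subquadratic bound was known for general games, even for exact payoffs and constant $\eps$.

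\section{Method}\label{sec:method}

\paragraph{Picking Payoffs to Query}
Algorithm~\ref{alg:walk} runs the chain and reports the fraction of time that each agent spends as the incumbent. With exact payoffs, a step takes at most two queries. In the long run the pair $\{i,j\}$ is played at rate $(r_i+r_j)/n$, so two weak agents rarely meet.

\begin{algorithm}[h]
\caption{Winner stays}\label{alg:walk}
\begin{algorithmic}[1]
\State Choose any incumbent $X_0$.
\For{$t=0,\dots,T-1$}
\State Draw a challenger $j$ uniformly from $[n]$.
\State With probability $a_{X_tj}$ set $X_{t+1}=j$. Otherwise set $X_{t+1}=X_t$.
\EndFor
\State Return $\hat r_k=\frac1T\#\{0\le t<T:X_t=k\}$ for each $k$.
\end{algorithmic}
\end{algorithm}

\paragraph{Noisy Payoffs with Finite $\alpha$}
Algorithm~\ref{alg:walk} never needs the value of $a_{ij}$. It only needs a coin with that bias. Since $\rho$ is a gambler's ruin probability, we can generate this coin exactly from noisy payoffs by simulating a random walk.

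\paragraph{Noisy Payoffs with Infinite $\alpha$}
A \emph{duel} for $(i,j)$ draws samples $Y$ of $M(j,i)$ and $Y'$ of $M(i,j)$. It outputs $+1$ with probability $(1+Y-Y')/2$ and $-1$ otherwise, so its mean is $x_{ij}$. Deciding each match of Algorithm~\ref{alg:walk} by a majority of duels loses a factor $\log(n/\eps)$.

To avoid this loss we use a linear system. Let $A=(a_{ij})$, with $a_{ii}=1/2$. Let $w_j=\sum_ia_{ji}$ be the \emph{loss count} of agent $j$, and let $W=\mathrm{diag}(w)$. Then $(W+A)r=\one$. The symmetric part of $A$ is known in advance, because $A+A^\top=\one\one^\top$. We therefore sample only its skew-symmetric part, and no error in that part can make the system unstable. Algorithm~\ref{alg:solve} outlines the resulting method. Appendix~\ref{app:solve} specifies all sample sizes.

\begin{algorithm}[h]
\caption{Screen, solve and correct}\label{alg:solve}
\begin{algorithmic}[1]
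\State Order the agents roughly by loss count, using an elimination contest. In this order, compute estimates $u_j$ of $w_j$ until $\sum_j1/u_j\ge40\log(1/\eps)$. Discard the remaining agents.
\State Let $U=\mathrm{diag}(u)$. Sample two independent sparse estimates $\hat A_1,\hat A_2$ of $A$ with the correct symmetric part. Obtain a pilot $p$ by clipping $(U+\hat A_1)^{-1}\one$.
\State Form an unbiased estimate $\hat y$ of $\one-(W+A)p$, allocating samples according to $p$ and $u$. Return the probability vector nearest to $p+(U+\hat A_2)^{-1}\hat y$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

\begin{theorem}[Sample Complexity of $\alpha$-Rank]\label{thm:main}
There are absolute constants $n_0$ and $\eps_0>0$ such that, for $n\ge n_0$ and $0<\eps\le\eps_0$, the sample complexity of single population $\alpha$-rank is as follows. All implied constants are absolute.
\begin{enumerate}
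\item[(a)] For infinite $\alpha$, exact queries and arbitrary games, it is $\Theta(\min\{n/\eps^2,n^2\})$.
\item[(b)] For infinite $\alpha$, noisy queries and $\Delta$-separated games, with $\Delta\le1/2$ and $\eps\ge n^{-1/2}$, it is $\Theta(n/(\Delta^2\eps^2))$.
\item[(c)] For finite $\alpha\ge1$, $m\ge2$, noisy queries and arbitrary games, it is $\Theta(\alpha^2m^2n/\eps^2)$.
\end{enumerate}
\end{theorem}

If $\eps<n^{-1/2}$ in case (b), our lower bound is $\Omega(n^2/\Delta^2)$, so resolving every comparison is optimal up to a factor $\log n$. The theorem follows from Propositions~\ref{prop:walk}--\ref{prop:lower}. All proofs are in Appendix~\ref{app}.

\paragraph{Upper Bounds}
We begin with Algorithm~\ref{alg:walk}.

\begin{proposition}[Error of Winner Stays]\label{prop:walk}
Suppose that \eqref{eq:kappa} holds with $\kappa\in(0,1]$. Then the stationary distribution $r$ is unique, and from any initial incumbent Algorithm~\ref{alg:walk} satisfies
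\[
\E\,\TV(\hat r,r)\le4\sqrt{\frac{n}{\kappa T}}.
\]
\end{proposition}

Thus the whole distribution can be learned in a constant multiple of the time that it takes, in the worst case, to draw one sample from it.

\begin{proposition}[Exact Fixation Coin]\label{prop:coin}
For finite $\alpha>0$, a Bernoulli variable with mean exactly $a_{ij}$ can be generated from at most $6\lceil\alpha\rceil^2m$ noisy queries in expectation.
\end{proposition}

\begin{proposition}[Upper Bound for Separated Games]\label{prop:solve}
For infinite $\alpha$ and any $\Delta$-separated game, $O(n/(\Delta^2\eps^2))$ noisy queries suffice to achieve $\TV(\hat r,r)\le\eps$ with probability at least $3/4$.
\end{proposition}

The upper bound in Theorem~\ref{thm:main}(a) follows from Proposition~\ref{prop:walk} with $T=\lceil256n/\eps^2\rceil$, or from reading the whole table. For (c), take $T$ to be a large constant times $mn/\eps^2$ and use Proposition~\ref{prop:coin} at each step. By Markov's inequality, we may stop the run at a constant multiple of its expected cost bound. Proposition~\ref{prop:solve} is the upper bound in (b).

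For an extra logarithmic factor, no gap is needed between agents of rank zero.

\begin{corollary}[Only Relevant Gaps Matter]\label{cor:relevant}
Let $\alpha$ be infinite and $\vartheta=0$. Suppose that $|x_{ij}|\ge\Delta$ whenever $r_i>0$ and $j\ne i$. Then $O(n\log(n/\eps)/(\Delta^2\eps^2))$ noisy queries suffice.
\end{corollary}

This covers games such as `2 Good, 2 Bad' of \citet{rashid}, where the weak agents are tied and so not every comparison can be resolved.

\paragraph{Lower Bounds}
The next result holds even for matrices of win rates, with $M(i,j)+M(j,i)=1$ and Bernoulli noise.

\begin{proposition}[Matching Lower Bounds]\label{prop:lower}
Let $n\ge n_0$ and $\eps\le\eps_0$. For infinite $\alpha$, the sample complexity is $\Omega(\min\{n/\eps^2,n^2\})$ with exact queries. It is $\Omega(\Delta^{-2}\min\{n/\eps^2,n^2\})$ with noisy queries on $\Delta$-separated games, for $\Delta\le1/2$. For finite $\alpha\ge1$ and $m\ge2$, it is $\Omega(\alpha^2m^2n/\eps^2)$ with noisy queries.
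\end{proposition}

Finally, we mark the limits of the linear rate. With two populations, the states are the $n^2$ strategy profiles. For infinite $\alpha$ and $\vartheta=0$, the chain proposes a uniform unilateral deviation and accepts it if the deviating player gains.

\begin{proposition}[Adaptivity and a Single Population Are Needed]\label{prop:limits}
Let $\alpha$ be infinite, $\vartheta=0$ and $\eps<1/2$, and allow exact queries. An algorithm that chooses its queries in advance needs at least $n(n-1)/4$ of them. With two populations of $n$ agents, every algorithm needs at least $3n^2/4-1$.
\end{proposition}

\section{Conclusions}

We determined how many samples are needed to estimate the single population $\alpha$-rank. At fixed accuracy, and fixed $\Delta$ or $\alpha m$, a constant number of matches per agent suffices on average, with no rank or transitivity assumption on the game. Our results are worst-case, and we have not evaluated the algorithms empirically. We leave open whether the information gain criterion of \citet{rashid} attains the same rates.

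\appendix
\section{Proofs}\label{app}

\paragraph{Notation}
The symbols $\lesssim$ and $O$ hide absolute constants. The symbol $\Ot$ also hides powers of $\log(1/\eps)$, but nothing that depends on $n$. For a positive diagonal matrix $U=\mathrm{diag}(u)$, let $\|f\|_U^2=\sum_ju_jf_j^2$ and $\|f\|_*^2=\sum_jf_j^2/u_j$. With $\lambda=\sum_j1/u_j$, we have
\begin{equation}\label{eq:norms}
\|f\|_1\le\sqrt\lambda\,\|f\|_U,\qquad\|f\|_*\le\sqrt\lambda\,\|f\|_\infty .
\end{equation}

\paragraph{Tournament Properties}
Suppose that $A$ has entries in $[0,1]$ and $A+A^\top=\one\one^\top$, as in the infinite-$\alpha$ regime. Then $w_j\in[1/2,n]$. Put $g_j=\sum_ir_ia_{ij}=1-(Ar)_j$. Stationarity says that $r_jw_j=g_j$, so
\begin{equation}\label{eq:system}
(W+A)r=\one,\qquad r_j=g_j/w_j\le1/w_j .
\end{equation}
For any set $D$ we have $\sum_{i,j\in D}a_{ji}=|D|^2/2$ and $\sum_{i,j\in D}r_ir_ja_{ij}=r(D)^2/2$. Applying these to $D=\{j:w_j\le t\}$ and $D=\{j:g_j\le t\}$ respectively gives
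\begin{equation}\label{eq:landau}
\#\{j:w_j\le t\}\le2t,\qquad r\{j:g_j\le t\}\le2t .
\end{equation}
In particular, the $k$th smallest loss count is at least $k/2$, and
\begin{equation}\label{eq:three}
\sum_j\sqrt{r_j/w_j}=\sum_{j:r_j>0}\frac{r_j}{\sqrt{g_j}}=1+\frac12\int_0^1t^{-3/2}\,r\{j:g_j\le t\}\,dt\le3 .
\end{equation}
Finally, let $\hat A$ be any real matrix with $\hat A+\hat A^\top=\one\one^\top$. Then $f^\top(U+\hat A)f\ge\|f\|_U^2$ for all $f$. Hence $U+\hat A$ is invertible, and by Cauchy--Schwarz
\begin{equation}\label{eq:stable}
\|(U+\hat A)^{-1}f\|_U\le\|f\|_* .
\end{equation}

\subsection{Winner Stays}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Let $P$ be the transition matrix of Algorithm~\ref{alg:walk}. Thus $P_{ij}=a_{ij}/n$ for $i\ne j$, and $P_{ii}\ge1/n$. It has the same stationary distributions as the $\alpha$-rank chain. Put $\gamma=\kappa/n$. For $i\ne j$,
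\[
\sum_l\min\{P_{il},P_{jl}\}\ge P_{ij}+P_{ji}\ge\gamma .
\]
So two copies of the chain can be coupled to differ at time $t$ with probability at most $(1-\gamma)^t$. This proves uniqueness. It also shows that replacing $X_0$ by a draw from $r$ changes the expected error by at most $1/(\gamma T)$. Assume from now on that $X_0\sim r$.

For each $k$, define $h^k(i)=\sum_{t\ge0}(P^t(i,k)-r_k)$. Then
\[
(I-P)h^k=\one_{\{k\}}-r_k,\qquad\sum_ir_ih^k(i)=0,\qquad\sum_k|h^k(i)-h^k(j)|\le2/\gamma .
\]
The first identity gives
\begin{equation}\label{eq:mart}
T(\hat r_k-r_k)=h^k(X_0)-h^k(X_T)+\sum_{t=0}^{T-1}\big(h^k(X_{t+1})-Ph^k(X_t)\big).
\end{equation}
The sum is a martingale. With inner products taken in $L^2(r)$, each increment has second moment $\|h^k\|^2-\|Ph^k\|^2\le2\mathcal E_k$, where
\[
\mathcal E_k=\langle h^k,(I-P)h^k\rangle=r_kh^k(k).
\]

If $r_k=0$ then $\mathcal E_k=0$. Label the other agents so that $r_1\ge\dots\ge r_d>0$, and put $\tau_k=\sum_{j=k}^dr_j$. For $i<j\le d$ we have $r_iP_{ij}+r_jP_{ji}\ge\gamma r_j$. Stationarity and Lemma~\ref{lem:hardy}, stated below, give for $k\le d$
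\[
\mathcal E_k=\frac12\sum_{i,j}r_iP_{ij}\big(h^k(i)-h^k(j)\big)^2
\ge\frac\gamma2\sum_{i<j\le d}r_j\big(h^k(i)-h^k(j)\big)^2
\ge\frac{\gamma\tau_k}4h^k(k)^2=\frac{\gamma\tau_k}{4r_k^2}\mathcal E_k^2 .
\]
Hence $\mathcal E_k\le4r_k^2/(\gamma\tau_k)$. Since $r_k/\sqrt{\tau_k}\le2(\sqrt{\tau_k}-\sqrt{\tau_{k+1}})$, we get $\sum_k\sqrt{\mathcal E_k}\le4/\sqrt\gamma$.

Now take absolute values in \eqref{eq:mart}, sum over $k$, and restore the arbitrary start. This gives
\[
\E\,\TV(\hat r,r)\le\frac12\sum_k\sqrt{\frac{2\mathcal E_k}T}+\frac2{\gamma T}\le\sqrt{\frac8{\gamma T}}+\frac2{\gamma T}.
\]
The right side is at most $4/\sqrt{\gamma T}$ if $\gamma T\ge16$. Otherwise the claim is trivial.
\end{proof}

\begin{lemma}[A Hardy-Type Inequality]\label{lem:hardy}
Let $r_1,\dots,r_d>0$ sum to one, and let $\tau_k=\sum_{j=k}^dr_j$. If $\sum_jr_jh_j=0$, then for every $k$,
\[
h_k^2\le\frac2{\tau_k}\sum_{i<j}r_j(h_i-h_j)^2 .
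\]
\end{lemma}

\begin{proof}
Let $\mu_i=\tau_i^{-1}\sum_{j\ge i}r_jh_j$. Put $z_i=h_i-\mu_{i+1}$ for $i<d$, and $z_d=0$. Jensen's inequality gives $\sum_i\tau_{i+1}z_i^2\le\sum_{i<j}r_j(h_i-h_j)^2$. We have $\mu_1=0$, $\mu_i-\mu_{i+1}=r_iz_i/\tau_i$ and $h_k-\mu_k=\tau_{k+1}z_k/\tau_k$. Therefore
\[
h_k=\frac{\tau_{k+1}}{\tau_k}z_k-\sum_{i<k}\frac{r_i}{\tau_i}z_i .
\]
The claim follows from Cauchy--Schwarz, because
\[
\frac{\tau_{k+1}}{\tau_k^2}+\sum_{i<k}\frac{r_i^2}{\tau_i^2\tau_{i+1}}\le\frac1{\tau_k}+\sum_{i<k}\Big(\frac1{\tau_{i+1}}-\frac1{\tau_i}\Big)\le\frac2{\tau_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relevant}]
Decide each match by the majority of an odd number $O(\Delta^{-2}\log(n/\eps))$ of fresh duels. The resulting acceptance probabilities satisfy $a'_{ij}+a'_{ji}=1$ for all pairs. By Hoeffding's inequality, $|a'_{ij}-a_{ij}|\le\eps/(2n)$ whenever $r_i>0$. Let $P'$ and $r'$ be the corresponding transition matrix and stationary distribution. The coupling above shows that $P'$ contracts total variation by a factor $1-1/n$. Hence
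\[
\TV(r,r')\le n\,\TV(rP,rP')\le\sum_ir_i\sum_{j\ne i}|a_{ij}-a'_{ij}|\le\eps/2 .
\]
Now apply Proposition~\ref{prop:walk} to $a'$.
\end{proof}

\subsection{The Fixation Coin}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
Let $s=\lceil\alpha\rceil$ and $\theta=\alpha/s\le1$. Given an entry with mean $\mu$, draw $L\sim\mathrm{Poisson}(\theta)$ samples $Y_1,\dots,Y_L$ of it. Declare success with probability $\prod_l(1-Y_l)$. This trial succeeds with probability $\E(1-\mu)^L=e^{-\theta\mu}$.

To make one step of a random walk, propose `up' or `down' with equal probability. Run the trial on entry $(i,j)$ for `up' and on entry $(j,i)$ for `down'. Repeat until a trial succeeds, and take the proposed step. The odds of up to down are $e^{\theta x_{ij}}$. Each trial succeeds with probability at least $1/e$, so by Wald's identity a step uses at most $e$ queries in expectation.

Start the walk at $s$ and stop it at $0$ or $sm$. By the gambler's ruin formula, it ends at $sm$ with probability $\rho(\theta sx_{ij})=a_{ij}$.

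It remains to bound the duration. A walk with step probabilities $p$ up and $q$ down, started at $1$ and killed at $0$, visits each level $y\ge1$ on average $\min\{1,p/q\}^{y-1}/\max\{p,q\}\le2$ times. So from any level, our walk reaches the level below or stops within $2sm$ steps in expectation. There are at most $s$ such phases. The expected number of queries is at most $2es^2m\le6s^2m$.
\end{proof}

\subsection{Separated Games}\label{app:solve}

In this subsection, cost is measured in units of $\Delta^{-2}$ queries. We may assume that $\eps$ is below a small absolute constant. Set
\[
\beta=\eps^{3/4},\qquad\delta=\eps^{10},\qquad\Lambda=40\log(1/\eps).
\]
We use three subroutines, which are constructed after the main proof. Every call uses fresh randomness.

\begin{lemma}[Unbiased Entries]\label{lem:est}
For $\omega,\eta\in(0,1]$ there is an estimator $\Est(i,j;\omega,\eta)$ with mean $a_{ij}$, variance $O(\omega(a_{ij}+\eta))$ and expected cost $O(\log(2/\omega)+a_{ij}\log(1/\eta))$.
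\end{lemma}

\begin{lemma}[Rough Order]\label{lem:order}
At expected cost $\Ot(n)$ one can assign distinct positions $\mathrm{pos}(j)\in[n]$ to the agents so that, for each $j$, $\Pr(w_j<\mathrm{pos}(j)/8)\le\delta$.
\end{lemma}

\begin{lemma}[Loss Counts]\label{lem:degree}
For any $j$, at expected cost $\Ot(n/(\beta^2w_j))$ one can compute $u_j\in[1/2,n]$ such that $\Pr(|u_j-w_j|>\beta w_j)\le4\delta$ and $\E(w_j/u_j)^6=O(1)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
If $n<1/\eps$, resolve every comparison by a majority of duels, at cost $O(n^2\log n)=O(n/\eps^2)$. So assume $n\ge1/\eps$. We analyze the three steps of Algorithm~\ref{alg:solve}. Since $\delta$ does not depend on $n$, we cannot take a union bound over the agents. We instead bound the total effect of the failures.

\medskip\noindent\emph{Step 1: Screening.}
Order the agents by Lemma~\ref{lem:order}. In this order, compute $u_j$ by Lemma~\ref{lem:degree}, until $\sum1/u_j\ge\Lambda$ or no agents remain. Let $S$ be the set of agents processed. Then $\lambda=\sum_{j\in S}1/u_j\le2\Lambda$. Define
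\[
G=\{j\in S:|u_j-w_j|\le\beta w_j\},\qquad B=S\setminus G,\qquad c_j=1+w_j/u_j .
\]
On $G$, the numbers $u_j$ and $w_j$ are within a factor $2$ of each other, so $c_j\le3$.

The event $j\in S$ is independent of the run that computes $u_j$. Since $\E[1/u_j]\ge1/(4w_j)$, it follows that $\sum_j\Pr(j\in S)/w_j\le8\Lambda$. So this step has expected cost $\Ot(n/\beta^2)=O(n/\eps^2)$. Cauchy--Schwarz and Lemma~\ref{lem:degree} also give $\E\sum_{j\in B}c_j^3/w_j\lesssim\sqrt\delta\,\Lambda$.

Call $j$ \emph{misplaced} if $w_j<\mathrm{pos}(j)/8$. The misplaced agents have expected $r$-mass at most $\delta$. Note that $c_j^3/w_j$ is at least $1/w_j$ and at least $c_j^2/u_j$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:bad}
\sum_{j\in B}\frac1{w_j}\le\eps^4,\qquad\sum_{j\in B}\frac{c_j^2}{u_j}\le\eps^4,\qquad r\{\text{misplaced agents}\}\le\eps^4 .
\end{equation}
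Fix an outcome of Step 1 that satisfies \eqref{eq:bad}. We claim that
\begin{equation}\label{eq:tail}
r([n]\setminus G)\le3\eps^4 .
\end{equation}

Let $H$ be the set of agents outside $S$ that are not misplaced, and let $\mu=r(H)$. By \eqref{eq:system} and \eqref{eq:bad}, it suffices to show that $\mu\le\eps^4$. Suppose $\mu>0$, so that $\lambda\ge\Lambda$, and let $s=|S|$. Every $i\in H$ has $r_i\le1/w_i\le8/s$. Thus, if $w_j\le\mu s/16$,
\[
g_j\ge\sum_{i\in H}r_i(1-a_{ji})\ge\mu-8w_j/s\ge\mu/2 .
\]
Using $1/w_j=r_j/g_j$ for these agents, and then \eqref{eq:landau}, we obtain
\[
\sum_{j\in S}\frac1{w_j}\le\sum_{j:\,g_j\ge\mu/2}\frac{r_j}{g_j}+\sum_{j\in S:\,w_j>\mu s/16}\frac1{w_j}
\le\Big(1+\int_{\mu/2}^1\frac{2t}{t^2}\,dt\Big)+\Big(1+\int_{\mu s/16}^s\frac{2t}{t^2}\,dt\Big).
\]
The right side is at most $2+4\log(16/\mu)$. The left side is at least $\frac12\sum_{j\in G}1/u_j\ge(\Lambda-1)/2$. Hence $\mu=O(\eps^5)$, which proves \eqref{eq:tail}.

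\medskip\noindent\emph{Step 2: The pilot.}
From now on, vectors and matrices are restricted to $S$, but $w_j$ remains the loss count in the full game. Let $z_j=r_j$ on $G$ and $z_j=0$ on $B$. By \eqref{eq:system} and \eqref{eq:tail}, the entries of $\one-(W+A)z$ lie in $[0,3\eps^4]$ on $G$ and in $[0,1]$ on $B$. So \eqref{eq:bad} gives
\begin{equation}\label{eq:zres}
\|\one-(W+A)z\|_*\lesssim\eps^2 .
\end{equation}

Let $\nu_j=1/(\lambda u_j)$. Draw $i,j$ independently from $\nu$, draw $Y=\Est(i,j;1,1)$, and form the skew-symmetric matrix
\[
K=\frac{Y-1/2}{2\nu_i\nu_j}\,(e_ie_j^\top-e_je_i^\top),
\]
where $e_i$ is the $i$th basis vector. Then $\E K=A-\frac12\one\one^\top$. For any fixed vector $f$,
\[
\E\|Kf\|_*^2\lesssim\sum_{i,j}\frac{f_j^2}{\nu_i\nu_ju_i}\le\lambda^2n\|f\|_U^2 .
\]
Let $\hat A_1$ be $\frac12\one\one^\top$ plus the average of $\lceil n/\beta^2\rceil$ independent copies of $K$. Let $\hat A_2$ be an independent copy of $\hat A_1$. Their expected cost is $O(n/\beta^2)$. Put $R=(U+A)^{-1}$ and $\hat R_l=(U+\hat A_l)^{-1}$. Since $\hat R_l-R=\hat R_l(A-\hat A_l)R$, two applications of \eqref{eq:stable} give, for fixed $f$,
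\begin{equation}\label{eq:sketch}
\E\|(\hat R_l-R)f\|_U^2\lesssim\Lambda^2\beta^2\|f\|_*^2 .
\end{equation}

Define $p_j$ by clipping $(\hat R_1\one)_j$ to $[0,2/u_j]$. This interval contains $z_j$, so clipping does not increase the distance to $z$. We have $\|(U-W)z\|_\infty\le\beta$. Together with \eqref{eq:norms}, \eqref{eq:stable} and \eqref{eq:zres}, this gives $\|R\one-z\|_U\le\|\one-(U+A)z\|_*=\Ot(\beta)$. By \eqref{eq:sketch}, with probability at least $0.99$,
\begin{equation}\label{eq:pilot}
\|p-z\|_U=\Ot(\beta),\qquad\text{and hence}\qquad\|p-z\|_1=\Ot(\beta),\quad\|p\|_1\le2 .
\end{equation}
Fix such a $p$. Define the residual $y=\one-(W+A)p$ and the vector
\[
d=y+(U+A)(p-z)=(U-W)(p-z)+\one-(W+A)z .
\]
On $G$ we have $|u_j-w_j|\le2\beta u_j$. On $B$ we have $|u_j-w_j|\,|p_j-z_j|\le2c_j$. So \eqref{eq:bad}, \eqref{eq:zres} and \eqref{eq:pilot} give
\begin{equation}\label{eq:d}
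\|d\|_*=\Ot(\beta^2),\qquad\|y\|_*\le\|d\|_*+\|p-z\|_U+\sqrt\lambda\,\|p-z\|_1=\Ot(\beta).
\end{equation}

We will also need the following sums over $S$:
\begin{gather}
\sum_ju_j^{-1/2}\lesssim n^{1/2},\qquad\sum_ju_j^{-3/4}\lesssim n^{1/4},\qquad\sum_ju_j^{-3/2}\lesssim1,\label{eq:sums1}\\
\sum_jc_j\lesssim n,\qquad\sum_j\frac{c_j}{u_j}\lesssim\Lambda,\qquad\sum_jc_jp_j\lesssim1,\qquad\sum_j\sqrt{\frac{c_jp_j}{u_j}}\lesssim1.\label{eq:sums2}
\end{gather}
In each of them, the terms in $B$ are bounded using \eqref{eq:bad}, $1/2\le u_j\le n$ and $p_j\le2/u_j$. On $G$, \eqref{eq:sums1} holds because the $k$th smallest loss count is at least $k/2$. The first three bounds in \eqref{eq:sums2} hold on $G$ because $c_j\le3$. For the last, \eqref{eq:three} and \eqref{eq:pilot} give
\[
\sum_{j\in G}\sqrt{p_j/u_j}\le\sum_{j\in G}\sqrt{r_j/u_j}+\sqrt{\lambda\|p-z\|_1}\lesssim1 .
\]

\medskip\noindent\emph{Step 3: The correction.}
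Independently for each $j\in S$, we estimate the two unknown terms of $y_j=1-(Ap)_j-p_jw_j$ without bias. A term that is known to be zero needs no samples.
\begin{itemize}
\item For $(Ap)_j$, average $\lceil\eps^{-2}\sqrt{n/u_j}\rceil$ copies of $\|p\|_1\Est(j,i;1,1)$, each with a fresh $i\sim p/\|p\|_1$. The variance is $O(\eps^2\sqrt{u_j/n})$.
\item For $p_jw_j$ when $u_j\ge1/\eps$, average $\lceil np_j/\eps^2\rceil$ copies of $np_j\Est(j,i;1,u_j/n)$, each with a fresh uniform $i\in[n]$. A copy has second moment $O(np_j^2(w_j+u_j))$, so the variance is $O(\eps^2c_jp_ju_j)$. A copy has expected cost $O(1+(w_j/n)\log(n/u_j))=O(c_j)$.
\item For $p_jw_j$ when $u_j<1/\eps$, use $p_j\sum_{i\in[n]}\Est(j,i;\eps^4,u_j/n)$. The variance is $O(\eps^4c_jp_ju_j)$, and the expected cost is $\Ot(nc_j)\le\Ot(nc_j/(\eps u_j))$.
\end{itemize}
By \eqref{eq:sums1} and \eqref{eq:sums2}, the total expected cost is $O(n/\eps^2)$.

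Write the estimate as $\hat y=y+\xi$. The $\xi_j$ are independent and centered. Their variances satisfy
\[
\sigma_j^2\lesssim\eps^2\sqrt{u_j/n}+\eps^2\zeta_jc_jp_ju_j,
\]
where $\zeta_j=1$ if $u_j\ge1/\eps$ and $\zeta_j=\eps^2$ otherwise. Note that $\zeta_j/u_j\le2\eps$. Using \eqref{eq:sums1}, \eqref{eq:sums2} and $n\ge1/\eps$, we obtain
\begin{equation}\label{eq:noise}
\sum_j\frac{\sigma_j}{u_j}\lesssim\eps,\qquad\sum_j\frac{\sigma_j^2}{u_j}\lesssim\eps^2,\qquad\sum_j\frac{\sigma_j^2}{u_j^2}\lesssim\frac{\eps^2}{\sqrt n}+\eps^3\lesssim\eps^{5/2}.
\end{equation}

Let $\tilde r=p+\hat R_2\hat y$. The identity $R=U^{-1}-RAU^{-1}$ gives
\[
\tilde r-z=Rd+(\hat R_2-R)\hat y+U^{-1}\xi-RAU^{-1}\xi .
\]
We bound the expected $\ell^1$ norm of each term, using \eqref{eq:norms} and \eqref{eq:stable}.
\begin{itemize}
\item The first is $\Ot(\beta^2)=\Ot(\eps^{3/2})$ by \eqref{eq:d}.
\item The second is $\Ot(\beta^2)$ by \eqref{eq:sketch}, \eqref{eq:d} and \eqref{eq:noise}, because $\hat A_2$ is independent of $\hat y$.
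\item The third is at most $\sum_j\sigma_j/u_j=O(\eps)$.
\item For the fourth, independence gives $\E\|AU^{-1}\xi\|_*^2\le\lambda\sum_j\sigma_j^2/u_j^2$. So this term is $\Ot(\eps^{5/4})$.
\end{itemize}
Extend $\tilde r$ by zero outside $S$. By \eqref{eq:tail}, $\E\|\tilde r-r\|_1=O(\eps)$. Passing to the probability vector nearest in $\ell^1$ at most doubles the error.

The events that we fixed have probability at least $0.98$. By Markov's inequality, with probability at least $3/4$ the error is $O(\eps)$ and the cost is $O(n/\eps^2)$. Stop the algorithm if it reaches this budget, and rescale $\eps$ by a constant.
\end{proof}

\paragraph{A Sequential Test}
For $i\ne j$, let $b_{ij}=1$ if $x_{ij}>0$ and $b_{ij}=0$ otherwise. Then $a_{ij}=\vartheta+(1-2\vartheta)b_{ij}$ and $b_{ij}\le2a_{ij}$. For $\delta_0,\delta_1\le1/2$, the procedure $\Test(i,j;\delta_0,\delta_1)$ adds up independent duels for $(i,j)$. It returns $1$ if the sum reaches $\lceil\Delta^{-1}\log(1/\delta_0)\rceil$, and $0$ if the sum first reaches $-\lceil\Delta^{-1}\log(1/\delta_1)\rceil$.

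Consider a $\pm1$ walk whose drift has size at least $\Delta$. It ever moves $L$ levels against its drift with probability at most $e^{-2\Delta L}$. It moves $L$ levels with its drift in expected time at most $L/\Delta$. So if $b_{ij}=b$, the test errs with probability at most $\delta_b$ and has expected cost $O(\log(1/\delta_{1-b}))$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
If $i=j$, return $1/2$. Otherwise let $b=b_{ij}$, and let $V_l$ and $V_l'$ denote independent runs of $\Test(i,j;\omega\eta4^{-l-1},\omega4^{-l-1})$. Each errs with probability at most $\omega(b+\eta)4^{-l}$. Draw $L\ge1$ with $\Pr(L=l)=2^{-l}$, and compute
\[
V=V_0+2^L(V_L-V'_{L-1}).
\]
The expectation telescopes to $\E V=\lim_l\E V_l=b$. Moreover, $\E(V-b)^2\lesssim\sum_{l\ge0}2^l\omega(b+\eta)4^{-l}\lesssim\omega(b+\eta)$. The expected cost is of order $\sum_{l\ge0}2^{-l}(l+\log(2/\omega)+b\log(1/\eta))$. Return $\vartheta+(1-2\vartheta)V$.
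\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Initially all agents are survivors. In round $t=1,2,\dots$, suppose there are $n_t\ge2$ survivors. Let $f_j$ be the average of $a_{ji}$ over survivors $i$. For each survivor $j$, estimate $f_j$ to within $1/16$ with failure probability at most $\delta_t=\delta2^{-t}/6$. A median of means of $O(\log(1/\delta_t))$ calls to $\Est(j,i;1,1)$, with $i$ a uniform survivor, achieves this. Eliminate the $\lceil n_t/8\rceil$ agents with the largest estimates and give them the last free positions. The final survivor gets position $1$ and is never misplaced. The expected cost is of order $\sum_tn(7/8)^{t-1}\log(1/\delta_t)=\Ot(n)$.

If $j$ is eliminated in round $t$ and $f_j\ge1/8$, then $w_j\ge n_t/8\ge\mathrm{pos}(j)/8$. Suppose instead that $j$ is eliminated, $f_j<1/8$, and the estimate of $f_j$ is accurate. Then every accurately estimated survivor $i$ with $f_i\ge1/4$ is also eliminated. The $f_i$ average to $1/2$, so at least $n_t/3$ survivors have $f_i\ge1/4$. Fewer than $n_t/8$ agents other than $j$ are eliminated. Hence more than $n_t/5$ estimates have failed, which has probability at most $5\delta_t$ by Markov's inequality. So $j$ is misplaced with probability at most $\sum_t6\delta_t=\delta$.
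\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Write $w=w_j$, and let $k=\lceil C\beta^{-2}\log(1/\delta)\rceil$ for a large constant $C$. In trial $t=1,2,\dots$, draw $i$ uniformly from $[n]$. If $i=j$, report a fair bit. Otherwise report a fair bit with probability $2\vartheta$, and report $\Test(j,i;\delta/t^2,\delta/k)$ with the remaining probability. Let $\tau$ be the trial at which the $k$th $1$ is reported, and return $u_j=\max\{1/2,nk/\tau\}$.

With error-free tests, the reports would be i.i.d.\ Bernoulli with mean $w/n$. Chernoff's bound would then give $|nk/\tau-w|\le\beta w$ with probability at least $1-\delta$. The actual and error-free sequences agree up to the $k$th error-free $1$, except with probability $\sum_t\delta/t^2+k\cdot\delta/k\le3\delta$. Since $w\ge1/2$, this proves the accuracy claim.

The trials are independent, and each reports $1$ with probability at least $w/(2n)$. So $\tau$ is dominated by a sum of $k$ geometric variables of mean $2n/w$, and $\E\tau^6\lesssim(nk/w)^6$. This proves the moment bound.

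Trial $t$ has expected cost $O(\log(k/\delta)+(w/n)\log t)$, and $(w/n)\log t\le1+\log k+tw/(nk)$. The event $\tau\ge t$ is independent of trial $t$. Summing over $t$, the expected cost is $\Ot(\E\tau+\frac w{nk}\E\tau^2)=\Ot(nk/w)$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\theta=160\eps$, and take $\eps_0$ small enough that $\theta\le1/4$. Draw $v$ uniformly from $\{-1,1\}^n$. Put $\bar r_i=e^{\theta v_i}/Z$, where $Z=\sum_le^{\theta v_l}$. We construct games whose $\alpha$-rank is close to $\bar r$, and in which each query reveals little about $v$. Noisy queries are Bernoulli.

\medskip\noindent\emph{Finite $\alpha$.}
Let $M(i,j)=\frac12+\frac{\theta(v_i-v_j)}{2\alpha(m-1)}$, which lies in $[1/4,3/4]$. Since $\rho(y)/\rho(-y)=e^{(m-1)y}$, we have $a_{ij}/a_{ji}=\bar r_j/\bar r_i$. Hence $r=\bar r$. Flipping $v_i$ affects only the queries that involve agent $i$. For each of them, it changes the law of the answer by a KL divergence of at most $D=O(\theta^2/(\alpha m)^2)$.

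\medskip\noindent\emph{Infinite $\alpha$.}
Sample complexity is monotone in $\eps$. So it suffices to treat $\eps\ge C/\sqrt n$ for a large constant $C$, with $n_0$ large enough that $C/\sqrt{n_0}\le\eps_0$. For exact queries, take $\Delta=1/2$.

Let $\bar a_{ij}=\bar r_j/(\bar r_i+\bar r_j)$, so that $|\bar a_{ij}-1/2|\le\theta/2$. Independently for $i<j$, draw a bit $b_{ij}$ with mean $\frac12+(\bar a_{ij}-\frac12)/(1-2\vartheta)$. This mean lies within $\theta$ of $1/2$. Set
\[
M(j,i)=1-M(i,j)=\tfrac12+\Delta(b_{ij}-\tfrac12),\qquad M(i,i)=\tfrac12 .
\]
The game is $\Delta$-separated, and $\E[a_{ij}\mid v]=\bar a_{ij}$.

The chain defined by $\bar a$ has stationary distribution $\bar r$. Applying \eqref{eq:system} to both $a$ and $\bar a$ gives
\[
\big((W+A)(\bar r-r)\big)_j=\sum_i(a_{ji}-\bar a_{ji})(\bar r_i+\bar r_j).
\]
Given $v$, the summands are independent and centered, and $\bar r_i\le2/n$. So each coordinate has second moment $O(1/n)$. By Hoeffding's inequality, all $w_j$ are at least $n/4$ with probability $1-o(1)$. Now \eqref{eq:norms} and \eqref{eq:stable}, with $U=W$, give $\TV(r,\bar r)\le C/\sqrt n\le\eps$ with probability at least $0.98$.

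Given $v$ and any history of queries, the bits $b_{ij}$ are still independent. So flipping $v_i$ changes the conditional law of the next answer only if the query involves agent $i$. With exact queries, the first query of a pair has divergence at most $D=O(\theta^2)$, and repeated queries have none. With noisy queries, the posterior log-odds of a bit are its prior log-odds plus a term that does not depend on $v$. Flipping $v_i$ therefore changes its posterior mean by $O(\theta)$. The mean of the next answer lies in $[1/4,3/4]$ and changes by $O(\Delta\theta)$. So the divergence is at most $D=O(\Delta^2\theta^2)$.

\medskip\noindent\emph{Decoding.}
Consider an algorithm that makes $N$ queries and has error at most $\eps$ with probability at least $3/4$. Let $\hat v_i=1$ if $\hat r_i>1/n$ and $\hat v_i=-1$ otherwise. Let $\bar v$ be the average of the $v_i$. For large $n$, with probability at least $0.7$ we have both $|\bar v|\le1/2$ and $\TV(\hat r,\bar r)\le2\eps$. On this event,
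\[
v_i\Big(\bar r_i-\frac1n\Big)=\frac{(1-v_i\bar v)\sinh\theta}Z\ge\frac\theta{4n},
\]
so at most $4\eps\cdot4n/\theta=n/10$ signs are wrong. The expected number of wrong signs is therefore at most $0.4n$.

Let $Q_v$ be the law of the transcript given $v$, and let $v^i$ be $v$ with sign $i$ flipped. We have $\Pr(\hat v_i\ne v_i)\ge\frac12(1-\E\,\TV(Q_v,Q_{v^i}))$. So the average over $i$ of $\E\,\TV(Q_v,Q_{v^i})$ is at least $1/5$. The inequalities of Pinsker and Jensen give $\sum_i\E\,\KL(Q_v\|Q_{v^i})\ge2n/25$. Each query involves at most two agents, so the chain rule bounds the same sum by $2ND$. Thus $N\ge n/(25D)$, which proves all three claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
For the first claim, order the agents uniformly at random. For $i\ne j$, let $M(i,j)=1$ if $i$ precedes $j$ and $M(i,j)=0$ otherwise. Let $M(i,i)=1/2$. Then $r$ is the point mass on the first agent. With $N$ queries chosen in advance, the first two agents are compared with probability $q\le N/\binom n2$. If they are not compared, swapping them leaves the transcript unchanged, and no output is correct for both orders. So the success probability is at most $(1+q)/2$, which forces $q\ge1/2$.

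For the second claim, give profile $(i,j)$ the payoffs $d/n$ and $(n-1-d)/n$, where $d=(i-j)\bmod n$. From any off-diagonal profile, the column player gains by moving to the diagonal. From the diagonal, the row player gains by any move. The path
\[
(i,j)\to(i,i)\to(j',i)\to(j',j')\to(i',j'),
\]
with repeated states omitted, shows that the chain is irreducible. Now change the payoffs of one uniformly random profile to $(1,1)$. That profile becomes absorbing and is still reachable from every other. Hence the $\alpha$-rank is the point mass on it, and an estimate with error below $1/2$ identifies it. Queries to other profiles return their original payoffs. So an algorithm with $N$ queries succeeds with probability at most $(N+1)/n^2$.
\end{proof}

\end{document}
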